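# Wiehagen's Thesis for Families of Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every Ex-learnable class of computable functions can be learned by enumeration from a list of programs in which no function occurs twice. This strong form of Wiehagen's Thesis builds a new list for each class. We ask how much repetition is needed if $n$ classes, each with its own learner, have to use the same list in the same order.

Suppose that any $k$ of the classes can share a list without repetitions, and let $\beta$ be the least number with $\binom{\beta+k}{k}>n$. We show that the number of occurrences per function needed for all $n$ classes is, in the worst case, between $\beta$ and $150\beta$. For $k=2$ it is exactly $\beta=\sqrt{2n}+O(1)$. For $k\ge2$, the lower bound holds even for classes that can all be learned from a single list without repetitions by learners allowed to move backwards in the list.

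**1998 ACM Subject Classification** I.2.6 Learning

**Keywords and phrases** Inductive Inference, Enumeration Learning, One-One Numberings, Wiehagen's Thesis

## 1 Introduction

In Gold's model of learning [9], a learner reads the values of a computable function one by one and answers each with a program. It *Ex-learns* the function if its answers settle on a correct program. For example, to learn the polynomials with natural coefficients, a learner can go through a list of them and move on whenever the current entry contradicts the data. Such a learner never returns to an earlier entry: it learns *by enumeration*.

Wiehagen's Thesis [16] holds that all learning can be organized in this way, given a suitable list and a suitable rule for moving on. Kötzing [12] formalized the thesis and proved two versions of it for Ex-learning and many other criteria. The list in the first version [12, Theorem 10] is the same for all classes, but it repeats each function infinitely often. The list in the second [12, Theorem 13] is *semantically 1-1*, meaning that it repeats no function, but it is built from a learner for the class at hand.

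This contrast raises a question: *how much repetition does it take for one list to serve several classes?* We say that classes *share* a list if each is learnable by enumeration from it. Each class keeps its own learner, but the hypotheses and their order are common.

By interleaving, any $n$ Ex-learnable classes share a list with at most $n$ occurrences of each function. If their union is Ex-learnable, one occurrence suffices. Unions need not be learnable [4, 5], but their learnability is determined locally: if all pairwise unions of finitely many classes are Ex-learnable, then so is the whole union [1] (see [2] for other criteria). One may hope that sharing is determined locally as well. Accordingly, let $\mathrm{red}(n,k)$ be the number of occurrences needed in the worst case for $n$ classes, *any $k$ of which share a semantically 1-1 list*.

Theorem 4 shows that $\binom{c+k}{k}$ such classes can require more than $c$ occurrences. Thus no fixed $k$ gives any bound independent of $n$. For $k\ge2$, the same classes are all Ex-learnable from a single semantically 1-1 list if the learners may move backwards. Learning by enumeration therefore costs no repetitions for one class, but arbitrarily many for finite families.

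In Section 4 we show that this example is optimal up to a constant factor. Theorem 7 reduces the merging of lists to a finite game, and Lemma 8 gives strategies for it. The result is Theorem 9: for all $1\le k\le n$,

$$\beta(n,k)\le \mathrm{red}(n,k)\le 150\,\beta(n,k),\qquad\text{where }\ \beta(n,k)=\min\Big\{c \;\Big|\; \tbinom{c+k}{k}>n\Big\}.$$

For $k\le2$ the lower bound is the exact value. For instance, five classes that pairwise share semantically 1-1 lists never need more than two occurrences, while six may need three. We do not determine the exact value for general $k$. All our results concern Ex-learning of total computable functions by total learners with full information.

Apart from [12, 16], the closest earlier work is on learning in one-one numberings, by Freivalds, Kinber and Wiehagen [7] for functions and by Jain and Stephan [10] for languages. Jain and Stephan [11] also study numberings in which every learnable class can be learned. Our question differs in prescribing a common order of hypotheses and counting the repetitions this forces.

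Our lower bound combines the diagonalization of the non-union theorem [4, 5] with the abandoning and restarting of programs familiar from Friedberg's construction [8]. Our strategies use multiplicative weights [14] and ball growing from the theory of network decompositions [3, 13]. A bound of $O(kn^{1/k})$ is known for such decompositions (see [6, Appendix B] for a proof). In our game, the order of the centers is imposed by an adversary, who reveals their balls one at a time.

## 2 Mathematical Preliminaries

We use standard notions of computability theory [15]. We write $\mathcal R$ for the set of total computable functions, $\varphi$ for an acceptable numbering, and $\langle\cdot\rangle$ for a coding of tuples that is increasing in each argument. A *class* is a subset of $\mathcal R$. A *programming system* is a uniformly partial computable sequence $\psi=(\psi_i)_{i\in\mathbb N}$.

We identify a finite sequence $\sigma$ with a function on $\{0,\dots,|\sigma|-1\}$, and $g[m]$ denotes the first $m$ values of $g$. We fix a computable bijection $\#$ from finite sequences to $\mathbb N$ such that $\sigma\subsetneq\tau$ implies $\#\sigma<\#\tau$. We say that $\sigma\subseteq\psi_i$ is *verified in $m$ steps* if, for each $x<|\sigma|$, the computation of $\psi_i(x)$ returns $\sigma(x)$ within $m$ steps.

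### 2.1 Learning in an Enumeration

A *learner* is a total computable map $h$ from finite sequences to $\mathbb N$. It *$\mathbf{Ex}_\psi$-learns* a class $\mathcal S$ if, for each $g\in\mathcal S$, the values $h(g[m])$ converge to some $i$ with $\psi_i=g$. It is *ascending* if $\sigma\subseteq\tau$ implies $h(\sigma)\le h(\tau)$.

▶ **Definition 1.** An *enumeration* is a 1-1 function $e\in\mathcal R$. Let $\psi_i=\varphi_{e(i)}$. A class is *learnable in $e$* if some learner $\mathbf{Ex}_\psi$-learns it. It is *learnable by enumeration in $e$* if some ascending learner does so. We call $e$ *semantically $c$-to-1* if every partial function has at most $c$ indices in $\psi$.

Learning by enumeration and the case $c=1$ are the notions of [12, Definitions 2 and 5], except that our learners output the position $i$ in place of the program $e(i)$. Requiring a learner to ascend only on the class to be learned would make no difference, since we can replace its outputs by their running maximum.

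## 3 Sharing an Enumeration

This section defines the quantity we study and proves the lower bound.

▶ **Definition 2.** A family of classes *shares* $e$ if each member is learnable by enumeration in $e$. For $1\le k\le n$, let $\mathrm{red}(n,k)$ be the least $c$ with the following property: whenever any $k$ out of $n$ classes share a semantically 1-1 enumeration, all $n$ share a semantically $c$-to-1 enumeration.

We first observe that only repetitions of total functions matter.

▶ **Lemma 3.** *Let $c\ge1$, and let $\psi$ be a programming system in which every total function has at most $c$ indices. Then there is a semantically $c$-to-1 enumeration $e$ in which every $\mathbf{Ex}_\psi$-learnable class is learnable. Every class with an ascending $\mathbf{Ex}_\psi$-learner is learnable by enumeration in $e$.*

**Proof.** The sets $L_i=\{2^i(2j+1)-1\mid j\in\mathbb N\}$ are infinite and pairwise disjoint, with minima $m_i=2^i-1$. For each $\tau$ of length $m_i$, let $f_\tau$ be the union of $\tau$ and all sequences $\sigma$ with $\tau\subseteq\sigma\subseteq\psi_i$ and $|\sigma|\in L_i$.

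If $f_\tau$ is finite, its length is in $L_i$, so it determines $i$ and $\tau$. Otherwise $f_\tau=\psi_i$ is total and $\tau=\psi_i[m_i]$. Hence no function is $f_\tau$ for more than $c$ sequences $\tau$. Using s-m-n, let $e$ list distinct programs for the $f_\tau$ in the order of $\#\tau$.

Given a learner $h$ and an input $\sigma$, take the largest $i\le h(\sigma)$ with $m_i\le|\sigma|$, and output the position of $\sigma[m_i]$ in this list. The new learner succeeds wherever $h$ does, and it is ascending if $h$ is. ◀

▶ **Theorem 4.** *Let $c,k\ge1$. There is a family of $\binom{c+k}{k}$ classes with the following properties.*

1. *Any $k$ of the classes share a semantically 1-1 enumeration.*
2. *The whole family shares no semantically $c$-to-1 enumeration.*
3. *If $k\ge2$, then all the classes are learnable in one semantically 1-1 enumeration.*

The idea is as follows. If two learners keep the same conjecture, we can make that conjecture total by repeatedly challenging just one of them. We abandon that learner's own programs after each challenge, so that the resulting total function is visible only to subfamilies containing both classes. Nesting this device hides the repetitions from every subfamily of size $k$.

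**Proof.** *The tree.* The *nodes* are the non-decreasing sequences over $\{0,\dots,c\}$ of length at most $k$. The root is the empty sequence. The set $V$ of *leaves*, the nodes of length $k$, has $\binom{c+k}{k}$ elements and will index our classes.

A node $y$ is *below* $x$ if $x\subseteq y$; this includes $y=x$. It is *right of* $x$ if the two are incomparable and $y$ is lexicographically larger. Let $\mathrm{Left}(x)$ consist of all left siblings of $x$ and of its ancestors. If $x$ is not the root, then $|\mathrm{Left}(x)|$ is the last entry of $x$, and $x$ has a right sibling unless this entry is $c$.

*Scans.* The *scan* of numbers $(a_v)_{v\in V}$ is the following list of triples $(u_s,i_s,w_s)$. Let $u_1$ be the leftmost leaf. Given $u_s$, let $i_s=a_{u_s}$, let $w_s$ be the rightmost leaf with $a_{w_s}=i_s$, and let $x_s$ be the longest common prefix of $u_s$ and $w_s$. If $x_s$ is the root or has no right sibling, the scan ends. Otherwise, $u_{s+1}$ is the leftmost leaf below the next sibling of $x_s$.

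For $t>s$, the leaf $u_t$ is right of $x_s$, and hence of $w_s$. So the scan is finite and the numbers $i_s$ are distinct. Position $s$ *survives* if $x_s$ is not below any later $x_t$. We claim:

$(*)$ The nodes among $x_1,\dots,x_{s-1}$ that are not below a later one of these nodes form the set $\mathrm{Left}(u_s)$.

This is trivial for $s=1$. Appending $x_s$ turns $\mathrm{Left}(u_s)$ into $\mathrm{Left}(x_s)\cup\{x_s\}$, which equals $\mathrm{Left}(u_{s+1})$ if the scan continues. This proves $(*)$. At the last position, the same calculation shows that either the last node is the root and only its position survives, or exactly $c+1$ positions survive.

*The construction.* Let $p$ code programs for a programming system $\psi$ and for partial computable functions $(h_v)_{v\in V}$. Construction $p$ maintains a sequence $\sigma$, which initially consists of the single entry $p$. For each node other than the root, it also maintains a finite sequence called its *copy*, initially empty. To *reset* a node is to abandon its copy forever and start a new, empty one. If a required value of some $h_v$ is undefined, the construction stalls.

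For a leaf $w$ below a node $x$, the *action at $x$ with runner $w$* proceeds as follows.

- Let $i=h_w(\sigma)$. In *stages* $m=1,2,\dots$, set the copies of all non-root nodes on the path to $w$, including $w$, to $\sigma0^m$. Stop once $h_w(\sigma0^m)\ne i$ or $\sigma0\subseteq\psi_i$ is verified in $m$ steps.
- If $x$ is the root and $\sigma0\subseteq\psi_i$ was verified, replace $\sigma$ by $\sigma1$. Otherwise replace $\sigma$ by $\sigma0^m$.
- If $x$ is not a leaf, reset all nodes below the child of $x$ on the path to $w$. If $x$ is not the root, reset all nodes right of the parent of $x$.

The construction works in *cycles*. Each cycle computes the scan of $(h_v(\sigma))_{v\in V}$ and performs one action.

- If there is a previous scan and it differs from the present one, let $s$ be the first position of difference. Perform the action at $u_s$ with runner $u_s$.
- Otherwise, choose a surviving position $s$ in round-robin fashion. Perform the action at $x_s$ with runner $w_s$.

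In the first case both scans have a position $s$, with the same $u_s$, because the earlier triples determine whether and where a scan continues.

At the start of each cycle, every current copy is a prefix of $\sigma$. Indeed, the only action that leaves the branch $\sigma0^m$ is one at the root, and it abandons all copies it has extended. So copies only grow, and each defines a partial function, computable uniformly in $p$, the node, and the number of previous resets of that node. Note also that resetting a node always comes with resetting everything below it.

If the construction does not stall, it defines a function $g_p\in\mathcal R$ with $g_p(0)=p$. This is $\sigma0^\infty$ if some action never ends, and the union of the successive values of $\sigma$ otherwise. Call $v\in V$ *good for $p$* if $v$ is the runner in infinitely many stages and is reset only finitely often. In that case, the last copy of every non-root node on the path to $v$ equals $g_p$. We define

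$$\mathcal S_v=\{g_p\mid v\text{ is good for }p\}.$$

*Proof of (1).* Let $J\subseteq V$ have $k$ elements, and write $J_y$ for the set of its elements below $y$. For $v\in J$, let $y(v)$ be the shortest prefix $y$ of $v$ with

$$|J_y|+|y|>k.$$

The leaf $v$ satisfies this inequality and the root does not. Call the nodes $y(v)$ *selected*. No proper ancestor of a selected node satisfies the inequality, so distinct selected nodes are incomparable.

Consider the programming system in which $\langle p,y,r\rangle$, for selected $y$, denotes the copy of $y$ after $r$ resets in construction $p$. All other indices denote the empty function. On a non-empty input $\rho$, the learner for $v$ simulates construction $p=\rho(0)$ for $|\rho|$ computation steps, counts the resets $r$ of $y(v)$, and outputs $\langle p,y(v),r\rangle$. On the empty input it outputs $0$. This learner is ascending and learns $\mathcal S_v$.

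Total copies from different constructions differ at $0$. By Lemma 3, it remains to show that two selected nodes $y,y'$ cannot both have a total copy in one construction. If some action never ends, only nodes on the path to its runner have total copies, and at most one of these is selected. So suppose that there are infinitely many actions, that $y'$ is right of $y$, and that $y$ has a total copy.

Then $y$ is reset finitely often, and infinitely many actions have a runner below $y$. Such an action resets $y$ if it takes place at a proper ancestor of $y$. Hence infinitely many actions take place at nodes $x$ below $y$.

Let $z$ be the longest common prefix of $y$ and $y'$, and let $z'$ be its child on the path to $y$. Some element of $J$ is below $y'$, so

$$|J_{z'}|+|z'|\le(|J_z|-1)+(|z|+1)\le k.$$

Thus $y\ne z'$, and the parent of each of the nodes $x$ is below $z'$. Since $y'$ is right of $z'$, each of these actions resets $y'$. So $y'$ has no total copy.

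*Proof of (2).* Suppose that each total function has at most $c$ indices in $\psi$, and that each $\mathcal S_v$ has an ascending $\mathbf{Ex}_\psi$-learner $h_v$. Let $p$ code these objects. Construction $p$ does not stall; let $g=g_p$.

*Case 1: some action never ends.* Its runner $w$ is good, so $g\in\mathcal S_w$. On $g=\sigma0^\infty$, the learner $h_w$ converges to an $i$ with $\sigma0\not\subseteq\psi_i$, a contradiction.

*Case 2: all actions end, and the scan changes infinitely often.* Let $s$ be the least position that is infinitely often the first position of difference. From some cycle on, the first $s-1$ triples and the leaf $u=u_s$ are fixed.

Suppose that $h_u$ converged on $g$, say to $i$. As the learners are ascending, each $h_w$ would eventually either always equal $i$ or always differ from $i$. Then triple $s$ would converge, contrary to the choice of $s$. So $h_u$ does not converge on $g$.

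We get a contradiction by showing that $u$ is good. It is the runner infinitely often. Every sufficiently late action is of one of the following two kinds.

- It belongs to a position $t\ge s$. Such an action, whether at $u_t$ or at $x_t$, resets only nodes right of $u_t$, and $u_t$ is equal to or right of $u$.
- It is the action at $x_t$ for a surviving $t<s$. By $(*)$, we have $x_t\in\mathrm{Left}(u)$. So $u$ is below the parent of $x_t$, but not below $x_t$.

Neither kind resets $u$.

*Case 3: all actions end, and the scan is eventually constant.* Every sufficiently late action ends with a successful verification, since otherwise the next scan would differ. If the last node of the scan is the root, two consecutive actions verify $\sigma0\subseteq\psi_i$ and $\sigma10\subseteq\psi_i$ for the same $i$, which is impossible. So $c+1$ positions survive. For each such position $s$, arbitrarily long prefixes of $g$ are contained in $\psi_{i_s}$. Hence $g$ has $c+1$ indices, a contradiction.

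*Proof of (3).* We attach a second set of copies to the same constructions. A leaf $v$ is *enrolled* from the end of an action at $v$ until its next reset. Each node of length $k-1$ has a *joint copy*, restarted whenever that node is reset. Each leaf has a *private copy*, restarted after each action in which it is the runner.

The copy *assigned* to $v$ is the joint copy of its parent if $v$ is enrolled, and its private copy otherwise. In each stage, we set the copy assigned to the runner to $\sigma0^m$. Since $k\ge2$, an action at the root resets the parent of its runner, so these copies also only grow. We number them effectively. On input $\rho$, the learner for $v$ outputs the index of the copy assigned to $v$ after $|\rho|$ computation steps of construction $\rho(0)$.

Let $v$ be good for $p$. If some action never ends, then $v$ is its runner and the assigned copy becomes $g_p$. Otherwise $v$ is the runner of infinitely many actions. Almost all of them take place at $v$, since all others reset $v$. Thus $v$ is eventually enrolled forever, and the last joint copy of its parent is $g_p$. In both cases the learner succeeds.

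Finally, each construction has at most one total copy of the new kind. This is clear if it stalls or if some action never ends. Otherwise all private copies are finite. If $z$ has a total joint copy, infinitely many actions have an enrolled child of $z$ as their runner. An action at a non-leaf ends the enrollment of its runner, so infinitely many actions take place at children of $z$. Each of these resets all nodes right of $z$. Hence there is at most one such $z$, and Lemma 3 completes the proof. ◀

Adding empty classes to a family preserves all three properties. This gives the first part of the next corollary; the second is the case $c=1$.

▶ **Corollary 5.** *For $1\le k\le n$ we have $\mathrm{red}(n,k)\ge\beta(n,k)$. For every $n\ge2$ there are $n$ classes that share no semantically 1-1 enumeration, although any $n-1$ of them do.*

## 4 The Power of Local Sharing

We now combine enumerations for small subfamilies into one for the whole family. We divide the learners into clusters, with one conjecture per cluster. The following game describes which of these conjectures can compute the same total function.

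▶ **Definition 6.** The *$(n,k)$-game* is played in rounds, starting with $U_1=V=\{1,\dots,n\}$. In round $s$, the adversary presents *layers*

$$\{\ell_s\}=G_0\subseteq G_1\subseteq\dots\subseteq G_k=U_s.$$

We call $\ell_s$ the *center*. The player chooses a *radius* $j_s\in\{0,\dots,k-1\}$, which determines the *cluster* $C_s=G_{j_s}$ and the *boundary* $B_s=G_{j_s+1}\setminus C_s$. Play continues with $U_{s+1}=U_s\setminus C_s$ until no points remain.

A set of rounds is *linked* if $\ell_t\in B_s$ for any two of its members $s<t$. The *score* is the largest size of a linked set.

▶ **Theorem 7.** *Let $1\le k\le n$. If the player can guarantee a score of at most $c$ in the $(n,k)$-game, then $\mathrm{red}(n,k)\le c$.*

**Proof.** Fix such a strategy. It is a finite object and hence computable. Let any $k$ of $\mathcal S_1,\dots,\mathcal S_n$ share a semantically 1-1 enumeration. Throughout, $J$ and $X$ range over the non-empty subsets of $V$ with at most $k$ elements. For each $J$ we have a programming system $\psi^J$ without repetitions and, for each $v\in J$, an ascending $\mathbf{Ex}_{\psi^J}$-learner $h^J_v$ for $\mathcal S_v$. We may assume:

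$(\dagger)$ If $h^J_v$ converges to $i$ on a function $g$, then $\psi^J_i\subseteq g$.

To arrange this, replace $h^J_v(\sigma)$ by the least $i\ge h^J_v(\sigma)$ such that either $i\ge|\sigma|$ or $\psi^J_i$ is not seen to contradict $\sigma$ within $|\sigma|$ steps. The resulting learner is still ascending and still learns $\mathcal S_v$.

*The play on an input.* To each sequence $\sigma$ we associate a play against the fixed strategy. Suppose that the rounds before $s$ have been defined.

The *progress* $p_t(\sigma)$ of a round $t<s$ is the greatest length of a prefix $\rho$ of $\sigma$ with the following property: there is an $X\ni\ell_t$ with $|X|\le j_t+1$ such that, for all $J\supseteq X$,

$$\rho\subseteq\psi^J_{h^J_{\ell_t}(\sigma)}\quad\text{is verified in }|\sigma|\text{ steps.}$$

The *penalty* of $v\in U_s$ in round $s$ is

$$\sum_{J\ni v}h^J_v(\sigma)\;+\sum_{t<s,\ v\notin B_t}p_t(\sigma).$$

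The center $\ell_s$ is the least element of $U_s$ with minimal penalty. For $j<k$, the layer $G_j$ consists of those $v\in U_s$ for which there is an $X\supseteq\{\ell_s,v\}$ with $|X|\le j+1$ and

$$h^J_v(\sigma)=h^J_{\ell_s}(\sigma)\quad\text{for all }J\supseteq X.$$

With $G_k=U_s$ this is a legal move, and the strategy supplies $j_s$.

The *record* of round $s$ consists of its layers, the numbers $h^J_{\ell_s}(\sigma)$ for $J\ni\ell_s$, and the penalty of $\ell_s$. Let $\tau_s(\sigma)$ be the shortest prefix $\tau$ of $\sigma$ such that the first $s$ records exist and are the same on all inputs $\rho$ with $\tau\subseteq\rho\subseteq\sigma$.

*The new learners.* Our indices are the pairs $(\tau,s)$ with $1\le s\le n$, coded as $n\cdot\#\tau+s-1$. On $\sigma$, the learner for $v$ outputs $(\tau_s(\sigma),s)$, where $s$ is the round with $v\in C_s$.

Let $\sigma'$ extend $\sigma$ by one value. If the first $s$ records are unchanged, so is the output. Otherwise, let $t\le s$ be the first round whose record changes. The set $U_t$ is unchanged, so on $\sigma'$ the point $v$ lies in the cluster of a round $s'\ge t$. The new output is then $(\sigma',s')$, which has a larger code. Thus the learner is ascending.

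*The new programming system.* If the play on $\tau$ has no round $s$, let $\chi_{(\tau,s)}$ be empty. Otherwise, let $\ell$ and $j$ be the center and radius of this round, and put $i^J=h^J_\ell(\tau)$ for $J\ni\ell$.

Start with $\rho_0=\tau$. Given $\rho_m$, search for a proper extension $\rho$ of $\rho_m$ and a set $X\ni\ell$ with $|X|\le j+1$ such that $\rho\subseteq\psi^J_{i^J}$ for all $J\supseteq X$. If the first $\rho$ found has $\tau_s(\rho)$ defined and equal to $\tau$, continue with $\rho_{m+1}=\rho$. Otherwise stop. Let $\chi_{(\tau,s)}$ be the union of the $\rho_m$.

*Counting indices.* Fix $g\in\mathcal R$. Round $s$ is *settled* if the first $s$ records exist and are constant on all sufficiently long prefixes of $g$. For a settled round, $\ell_s,j_s,C_s,B_s$ denote the limit values. We write $i^J_s$ and $\tau_s^*$ for the limits of $h^J_{\ell_s}$ and $\tau_s$.

A settled round is *live* if there is an $X\ni\ell_s$ with $|X|\le j_s+1$ such that $\psi^J_{i^J_s}=g$ for all $J\supseteq X$. The progress of a settled round is eventually non-decreasing along $g$. Since there are finitely many $X$, it is unbounded exactly if the round is live.

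We claim that

$$\chi_{(\tau,s)}=g\quad\Longleftrightarrow\quad s\text{ is live and }\tau=\tau_s^*.\tag{$\ddagger$}$$

If $\chi_{(\tau,s)}=g$, then $\tau_s(\rho)=\tau$ for arbitrarily long prefixes $\rho$ of $g$. So $s$ is settled and $\tau=\tau^*_s$. Some $X$ is used in infinitely many searches, and it witnesses that $s$ is live.

Conversely, let $s$ be live and $\tau=\tau_s^*$. By $(\dagger)$, any $\rho$ found is a prefix of $g$, so it satisfies $\tau_s(\rho)=\tau$. By liveness, every search succeeds. This proves $(\ddagger)$.

If $t<s$ are both live, the penalty of $\ell_s$ in round $s$ is eventually constant, while the progress of round $t$ is unbounded. Therefore $\ell_s\in B_t$. The live rounds thus form a linked set in the play on any sufficiently long prefix of $g$. There are at most $c$ of them, so by $(\ddagger)$ the function $g$ has at most $c$ indices in $\chi$.

*Correctness of the learners.* Let $g\in\mathcal S_v$. Suppose that the rounds before $s$ are settled and that $v$ is in none of their clusters. We show that $s$ is settled.

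First, $v\in B_t$ for each live $t<s$. This is immediate if $j_t=k-1$. Otherwise, let $X$ witness that $t$ is live, and put $X'=X\cup\{v\}$. Then $|X'|\le j_t+2\le k$. For each $J\supseteq X'$, both $h^J_{\ell_t}$ and $h^J_v$ converge to a $\psi^J$-index of $g$. As $\psi^J$ has no repetitions, the limits agree. So $v$ lies in layer $j_t+1$ of round $t$, and hence in $B_t$.

It follows that the penalty of $v$ in round $s$ is bounded. All penalties in this round are eventually non-decreasing, so the center and its penalty converge. In particular, every $h^J_{\ell_s}$ converges. Each other $h^J_u$ either converges or tends to infinity, so the layers converge too. Thus $s$ is settled.

By induction, $v\in C_s$ for some settled $s$. Let $X$ witness that $v\in G_{j_s}$ in the limit. For every $J\supseteq X$, the number $i^J_s$ is the limit of $h^J_v$, and hence a $\psi^J$-index of $g$. So $s$ is live, and by $(\ddagger)$ the new learner for $v$ converges to a $\chi$-index of $g$. Lemma 3 now gives the required enumeration. ◀

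It remains to play the game well.

▶ **Lemma 8.** *Let $2\le k\le n$ and $c\ge1$. The player can guarantee the following scores in the $(n,k)$-game.*

1. *At most $c$, if $k=2$ and $n<\binom{c+2}{2}$.*
2. *At most $c$, if $n^{-1/c}+n^{-1/k}>1$.*
3. *At most $25kn^{1/k}$.*

**Proof.** (1) The player keeps a budget $b$, initially $c$. If $|G_1|\ge b+1$, it chooses radius $1$ and decreases $b$ by one. Otherwise it chooses radius $0$. Since $\binom{b+2}{2}-(b+1)=\binom{b+1}{2}$, fewer than $\binom{b+2}{2}$ points remain at all times. In particular, play has ended if $b=0$, so at most $c$ rounds have radius $1$.

Now consider a linked set containing a round of radius $0$. Let $s$ be its first such round, played with budget $b$. The set has at most $c-b$ earlier rounds. The centers of $s$ and of all its later rounds lie in the layer $G_1$ of round $s$, which has at most $b$ elements. Hence the set has at most $c$ members.

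(2) Let $\theta=n^{1/k}$ and $\varepsilon=1/(\theta-1)$. A point that has been in $d$ boundaries has weight $(1+\varepsilon)^d$. Write $w(A)$ for the total weight of a set $A$. We maintain $w(U_s)\le n$.

Since $w(G_0)\ge1$ and $w(G_k)\le\theta^k$, the player can choose $j<k$ with $w(G_{j+1})\le\theta\,w(G_j)$. The boundary then gains weight at most $\varepsilon(\theta-1)w(G_j)=w(G_j)$, which is the weight removed. So the invariant is preserved. The last center of a linked set of $c+1$ rounds would have weight at least

$$(1+\varepsilon)^c=(1-n^{-1/k})^{-c}>n,$$

which is impossible.

(3) We use several weight functions at once. Let $\theta=n^{1/k}$, $Q=\lfloor\log_2\theta\rfloor$ and $D_q=2^{qk}$, so that $D_Q\le n<D_{Q+1}$. For $0\le q\le Q$, put

$$\theta_q=2^{1-q}\theta,\qquad \varepsilon_q=\frac1{2\theta_q},\qquad T_q=\big\lceil 2\theta_q\,((q+1)k+2)\big\rceil .$$

Each round will have a *level* $q\le Q$. The *$q$-load* of a point is the number of rounds of level $q$ whose boundary has contained it so far. A point with $q$-load $d$ has weight $w_q=(1+\varepsilon_q)^d$. Removed points keep their loads and weights.

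The level of a round is the least $q$ such that its center has $q$-load less than $T_q$. The player chooses $j<k$ with

$$D_q+w_q(G_{j+1})\le\theta_q\,\big(D_q+w_q(G_j)\big).$$

We show by induction on the rounds that the level and the radius exist, and that $w_q(V)\le3n$ for all $q$.

Assume the weight bounds before the current round. Since $\varepsilon_q\le1$, a point with $q$-load at least $T_q$ has weight at least $2^{\varepsilon_qT_q}\ge4D_{q+1}$. So there are fewer than $n/D_{q+1}$ such points. For $q=Q$ there are none, and the level exists. Centers of different rounds are distinct, and a center of level $q+1$ has $q$-load at least $T_q$. Hence, for each $q$, at most $n/D_q$ rounds have level $q$, including the current one.

Let $q$ be the current level. The radius exists because

$$D_q+w_q(G_k)\le4n\le2^kn=\theta_q^kD_q.$$

The round increases $w_q(V)$ by at most $\varepsilon_qw_q(G_{j+1})\le(D_q+w_q(G_j))/2$ and leaves the other weight functions unchanged. Clusters are disjoint, and their weights do not change after removal. Summing over all rounds of level $q$ so far gives

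$$w_q(V)\le n+\tfrac12\big(n+w_q(V)\big).$$

So $w_q(V)\le3n$, which completes the induction.

A linked set has at most $T_q$ rounds of level $q$, because the center of the last one has $q$-load less than $T_q$. The score is therefore at most

$$\sum_{q=0}^{Q}T_q\le 4\theta\sum_{q\ge0}\frac{(q+1)k+2}{2^q}+Q+1\le16k\theta+17\theta\le25k\theta.$$

◀

We can now compare the two bounds.

▶ **Theorem 9.** *For all $1\le k\le n$,*

$$\beta(n,k)\le\mathrm{red}(n,k)\le150\,\beta(n,k).$$

*If $k\le2$, then $\mathrm{red}(n,k)=\beta(n,k)$.*

**Proof.** Write $\beta=\beta(n,k)$. The lower bound is Corollary 5. For the upper bounds we apply Theorem 7. If $k=1$, then $\beta=n$, and no play has more than $n$ rounds. If $k=2$, we use Lemma 8 (1). So let $k\ge3$, and recall that $\binom Nm\le(3N/m)^m$.

If $\beta\ge k$, then $n<\binom{\beta+k}{k}\le(6\beta/k)^k$. Lemma 8 (3) gives a score of at most $25kn^{1/k}\le150\beta$.

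If $\beta<k$, then $n<\binom{\beta+k}{\beta}\le(6k/\beta)^\beta$. Put $c=150\beta$, $t=\ln(6k/\beta)$ and $u=6t\exp(-t)$. Then

$$n^{-1/c}+n^{-1/k}>\exp(-t/150)+\exp(-u).$$

By Lemma 8 (2), it suffices to show that the right side is at least $1$. If $t\le15$, the first term is at least $0.9$, and the second exceeds $0.1$ because $u\le6\exp(-1)<2.21$. If $t>15$, then $u\le5\exp(-t/2)\le\exp(-t/150)$, and the claim follows from $\exp(-u)\ge1-u$. ◀

Estimating the binomial coefficients gives the rates of growth.

▶ **Corollary 10.** *We have $\mathrm{red}(n,2)=\sqrt{2n}+O(1)$. For each fixed $k$, we have $\mathrm{red}(n,k)=\Theta(n^{1/k})$.*
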